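# A SHARP GROWTH CONDITION FOR FINITE ARC LENGTH IN PROBABILITY-ONE HOMOTOPIES FOR NONSMOOTH EQUATIONS AND MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Billups and Watson requires a strongly regular solution in order to conclude that the homotopy zero curve has finite arc length. Here that requirement is replaced by a growth condition. The homotopy is assumed to have smoothing error $O(1-\lambda)$ and to be a semialgebraic, locally Lipschitz function of $C^{k-1,1}$ data; the case $k=1$ covers every locally Lipschitz smoothing homotopy. For almost every starting point, a curve that reaches a zero $\bar x$ of corank at most $d\ge1$, near which $\|F(x)\|\ge c\|x-\bar x\|^\theta$, has finite arc length provided $\theta(d-1)<kd$. For every $k\ge1$ and $d\ge 2$, an example with $\theta(d-1)=kd$ has infinite arc length with probability one. With no condition on the zeros, the mean length in a bounded region of $\mathbb R^n$, $n\ge2$, up to $\lambda=1-\varepsilon$ is $O(\varepsilon^{-(n-1)/k})$, and this exponent is optimal. For mixed complementarity problems with $C^2$ data, a local error bound at the solution reached gives finite arc length almost surely if that solution is isolated or strictly complementary. If it is neither, the curve can fail to converge, even for $C^\infty$ data.

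**Key words.** homotopy methods, arc length, nonsmooth equations, complementarity problems, error bounds, coarea formula.

**AMS subject classifications.** 65H20, 65H10, 90C33, 14P10

## 1. Introduction.

A probability-one homotopy method solves $F(x)=0$ by tracking a curve that starts at a randomly chosen point. Its convergence theory has two parts. The first shows that the curve exists and accumulates at a solution. The second shows that the curve has finite arc length, and hence converges. For $C^2$ functions, the theory of Chow, Mallet-Paret, and Yorke [8] and Watson [18] obtains the second part from a nonsingular Jacobian matrix at the solution. Billups and Watson [6, Theorem 3.3 and Corollary 4.2], building on [5], treat Lipschitz equations and mixed complementarity problems (MCPs). They assume strong regularity, which means that every matrix in the Clarke Jacobian is nonsingular. Later work on complementarity problems has supplied other homotopy maps and other conditions for reaching a solution; see, for example, [1, 11].

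Much less is known about arc length at singular solutions. If the whole homotopy is semialgebraic, or is analytic up to $\lambda=1$, then a bounded zero curve has a Puiseux expansion and therefore finite length. End games for polynomial systems use such expansions [15]. Finite smoothness does not suffice: Bolte and Pauwels [7] construct a $C^k$ convex function whose Tikhonov path, a special homotopy zero curve, has infinite length. Attias, Dagan, Daskalakis, Yao, and Zampetakis [2] bound path length and running time for maps with a Lipschitz Jacobian, after a random perturbation of the map itself that makes the path well conditioned. For a fixed map and accuracy $\varepsilon$, their bound is $(1/\varepsilon)^{O(n)}$.

This paper leaves the function and the homotopy map of [6] unchanged, randomizes only the starting point, and determines how singular the solution may be. Let $k$ measure the smoothness of the data from which the homotopy is built (Assumption 3.1). Suppose that the solution $\bar x$ has corank at most $d\ge1$, and that $\|F(x)\|\ge c\|x-\bar x\|^\theta$ nearby. The main result, Theorem 3.6, shows that almost every curve reaching $\bar x$ has finite arc length if

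$$\theta(d-1)<kd. \tag{1.1}$$

Strong regularity implies (1.1). So does BD-regularity of a semismooth function, and so does any exponent $\theta\le k$. The theorem also gives a rate for the remaining length, and it covers nonisolated solutions at which the homotopy is $C^{1,1}$ and a local error bound holds. For $d\ge2$, the conclusion can fail when equality holds in (1.1). With no condition on the solutions and $n\ge2$, the mean length in a bounded region up to $\lambda=1-\varepsilon$ is $O(\varepsilon^{-(n-1)/k})$, and the exponent cannot be lowered.

Several ideas in the proofs come from elsewhere. Averaging over starting data by the coarea formula is standard in the complexity theory of polynomial homotopies [4]. Replacing a smooth map by Taylor polynomials on small cubes, and then using semialgebraic bounds, is Yomdin's method [19, 20]. The additional step here, Lemma 3.2, makes that method work through a nonsmooth outer function, uniformly as the smoothing parameter tends to zero. The lower bounds confine the curve to a long thin tube, as Hirsch, Papadimitriou, and Vavasis [14] did for fixed point problems. The chain of oscillations that defines the tube resembles Nesterov's Chebyshev–Rosenbrock functions [13].

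Section 2 collects definitions and standard facts. Section 3 proves the length estimates, and Section 4 applies them to MCPs. Section 5 gives the examples that establish sharpness, and Section 6 contains concluding remarks.

## 2. Background.

### 2.1. Notation.

Vector norms are Euclidean unless marked otherwise, and matrices carry the operator norm. The closed ball of radius $r$ about the origin is $B_r$. The Jacobian matrix of $F$ is $\nabla F$, and $\mathcal H^1$ is one-dimensional Hausdorff measure. For an integer $k\ge1$, a function is $C^{k-1,1}$ if its derivatives of order $k-1$ exist and are locally Lipschitz. Every $C^k$ function is $C^{k-1,1}$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

### 2.2. Nonsmooth equations.

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, $Z:=F^{-1}(\{0\})$, and $\partial F(x)$ is the Clarke Jacobian [9].

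**Definition 2.1.** *Let $\bar x\in Z$.*

1. *$F$ has* growth exponent *$\theta\in[1,\infty)$ at $\bar x$ if $\|F(x)\|\ge c\|x-\bar x\|^\theta$ for all $x$ near $\bar x$.*
2. *$F$ has a* local error bound *at $\bar x$ if $\|F(x)\|\ge c\operatorname{dist}(x,Z)$ for all $x$ near $\bar x$.*
3. *The* corank *of $F$ at $\bar x$ is the least codimension of a subspace on which every $V\in\partial F(\bar x)$ is injective.*

The corank never exceeds $n$. It equals $\dim\ker\nabla F(\bar x)$ when $F$ is $C^1$ near $\bar x$, and it is zero exactly when $F$ is strongly regular at $\bar x$. At an isolated zero, a local error bound is the same as growth exponent one. A semismooth function has growth exponent one at every BD-regular zero, that is, at every zero where all limits of nearby Jacobian matrices are nonsingular [16, Proposition 3].

**Lemma 2.2.** *Suppose that $F$ has corank at most $d$ at $\bar x$, where $0\le d\le n$. Then there are an orthogonal projection $\pi$ of rank $d$ and an open ball $U$ about $\bar x$ such that*

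$$\|x-y\|\le C\big(\|F(x)-F(y)\|+\|\pi(x-y)\|\big)\qquad\text{for }x,y\in U. \tag{2.1}$$

*Proof.* Let the kernel of $\pi$ be a subspace of codimension $d$ on which every $V\in\partial F(\bar x)$ is injective. By compactness, $\|Vv\|+\|\pi v\|\ge2c\|v\|$ for all such $V$ and all $v$. The same inequality, with $c$ in place of $2c$, holds on the convex set of matrices within distance $c$ of $\partial F(\bar x)$. By upper semicontinuity, this set contains $\partial F(x)$ for all $x$ in a small ball $U$. The mean value theorem [9, Proposition 2.6.5] gives $F(x)-F(y)=V(x-y)$ with $V$ in this set. □

Taking $d=0$ shows that strong regularity implies growth exponent one.

### 2.3. Smoothers and homotopy maps.

A *smoother* for $F$ is a family $F^\mu(x)$ that is continuous in $(x,\mu)\in\mathbb R^n\times[0,\infty)$, is $C^2$ where $\mu>0$, and satisfies $F^0=F$. Let $\mu(\cdot)$ be continuous on $[0,1]$, and positive and $C^2$ on $[0,1)$, with $\mu(1)=0$. The homotopy map of [6] is

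$$\rho_a(\lambda,x):=\lambda F^{\mu(\lambda)}(x)+(1-\lambda)(x-a),\qquad 0\le\lambda<1. \tag{2.2}$$

Its *zero curve* $\gamma_a$ is the component of $\rho_a^{-1}(\{0\})$ that contains $(0,a)$. The curve *reaches* $\bar x$ if $(1,\bar x)$ lies in its closure, in which case $\bar x\in Z$. Put

$$R(\lambda,x):=\lambda F^{\mu(\lambda)}(x)+(1-\lambda)x,\qquad H(\lambda,x):=\frac{R(\lambda,x)}{1-\lambda}.$$

The function $R$ is also defined at $\lambda=1$, where it equals $F$. Since $\rho_a=(1-\lambda)(H-a)$, the zero sets of the maps $\rho_a$ are the level sets of the single map $H$.

Call $a$ *regular* if it is a regular value of $H$, or equivalently if $\nabla\rho_a$ has rank $n$ on $\rho_a^{-1}(\{0\})$. The following facts are standard [6, 8].

**Proposition 2.3.** *Almost every $a\in\mathbb R^n$ is regular. For regular $a$, the curve $\gamma_a$ has an injective arc length parameterization $(\lambda(s),x(s))$, $0\le s<\ell$, where $\ell\le\infty$. If $\gamma_a$ is also bounded, then $\lambda(s)\to1$ as $s\to\ell$, and every cluster point of $x(s)$ belongs to $Z$.*

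*Proof.* The map $H$ is $C^2$ and $H(0,x)=x$, so Sard's theorem gives the first claim. For regular $a$, the set $\gamma_a$ is a connected one-dimensional manifold, closed in $[0,1)\times\mathbb R^n$, whose only boundary point is $(0,a)$. It is therefore a half-open arc that eventually leaves every compact subset of $[0,1)\times\mathbb R^n$. The last claim follows from the continuity of $R$. □

### 2.4. Definable sets and the coarea formula.

*Definable* means definable in a fixed o-minimal structure on the real field. The reader may take it to mean semialgebraic, which is all that the applications require. The following properties are used [10, 17].

- **(D1)** Sets described by first-order formulas involving definable sets are definable.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable map on $D\subset\mathbb R^q$ is $C^1$ on an open set $D'\subset D$ such that $D\setminus D'$ has measure zero.
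- **(D4)** The members of a definable family of sets have a uniformly bounded number of connected components.

If $h$ is a locally Lipschitz map from a region of $\mathbb R^{n+1}$ to $\mathbb R^n$, and $E$ is a Borel subset of that region, then the coarea formula [12, 3.2.11] gives

$$\int_{B_r}\mathcal H^1\big(E\cap h^{-1}(\{a\})\big)\,da=\int_{E\cap\{\|h\|\le r\}}\sqrt{\det(\nabla h\,\nabla h^T)}. \tag{2.3}$$

## 3. The length of the zero curve.

The level sets of $H$ are first estimated over one small cube. The main results then follow by counting the cubes on which $F$ is small.

### 3.1. The homotopy map.

The following assumption, for some integer $k\ge1$ called the *order*, is in force throughout Section 3.

**Assumption 3.1.**

(a) *For every $r$ there is a constant $M$ such that $\|R(\lambda,x)-F(x)\|\le M(1-\lambda)$ on $[0,1]\times B_r$.*

(b) *$R(\lambda,x)=\Psi(\lambda,x,g(\lambda,x))$, where $g:[0,1]\times\mathbb R^n\to\mathbb R^m$ is $C^{k-1,1}$ and $\Psi:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is definable. On each bounded set, $\Psi$ is Lipschitz in its last argument, uniformly in $(\lambda,x)$.*

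Part (a) follows from the condition on the smoothing parameter in [6, (3.3)]. If $R$ is locally Lipschitz, both parts hold with $k=1$, by taking $g=R$ and $\Psi(\lambda,x,z)=z$. This can be arranged for every locally Lipschitz $F$: mollify $F$ at scale $\mu=1-\lambda$. If $F$ is $C^k$ with $k\ge2$, then $F^\mu:=F$ gives order $k$. Section 4 shows that an MCP with $C^k$ data also gives order $k$, although its reformulation is nonsmooth.

Some condition like (b) is necessary even at a strongly regular zero, and the finite length clause of [6, Theorem 3.3] must be read with one. For example, let $n=1$, $F(x)=x$, $F^\mu(x)=x-\mu^2\sin(\mu^{-2})$, and $\mu=1-\lambda$. Then $\gamma_a$ is the graph of $x=\mu a+\lambda\mu^2\sin(\mu^{-2})$, which has infinite length for every $a$.

For $0<\varepsilon\le1$ and a Borel set $X\subset\mathbb R^n$, define

$$\Lambda_\varepsilon:=[1-\varepsilon,\,1-\varepsilon/2],\qquad L_a(\varepsilon,X):=\mathcal H^1\big(\rho_a^{-1}(\{0\})\cap(\Lambda_\varepsilon\times X)\big).$$

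By part (a),

$$\|F(x)\|\le(M+r)(1-\lambda)\quad\text{whenever }\rho_a(\lambda,x)=0\text{ and }a,x\in B_r. \tag{3.1}$$

### 3.2. Length over a small cube.

For a matrix $A$, let $J(A):=\sqrt{\det(I+A^TA)}$. In the next lemma the function $S$ need not be definable, and no bound is assumed on how fast $\Phi_p$ varies in its first argument.

**Lemma 3.2.** *Let $Q\subset\mathbb R^q$ be a bounded open box, let $B\subset\mathbb R^m$ be a closed ball, and let $K\ge1$. Let $\Phi_p:Q\times B\to\mathbb R^n$ be a definable family of maps, each $K$-Lipschitz in its second argument. There is a constant $C$ such that*

$$\int_{\{w\in Q\,:\,\|h(w)\|\le K\}}J(\nabla h(w))\,dw\le C$$

*for every $p$ and every $K$-Lipschitz map $S:Q\to B$ for which $h(w):=\Phi_p(w,S(w))$ is $C^1$.*

*Proof.* The idea is to replace $S$ by a definable function that nearly maximizes the integrand. For $w\in Q$, let $E_p(w)$ be the set of pairs $(z,A)\in B\times\mathbb R^{n\times q}$ such that

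$$\|\Phi_p(w,z)\|\le K,\qquad \limsup_{v\to0}\frac{\|\Phi_p(w+v,z)-\Phi_p(w,z)-Av\|}{\|v\|}\le K^2. \tag{3.2}$$

These sets form a definable family by (D1). Since $\|\Phi_p(w+v,S(w))-h(w+v)\|\le K^2\|v\|$,

$$(S(w),\nabla h(w))\in E_p(w)\quad\text{whenever }\|h(w)\|\le K. \tag{3.3}$$

Let $D_p:=\{w\mid E_p(w)\ne\emptyset\}$. For $\tau\ge1$ and $w\in D_p$, put

$$j_{p,\tau}(w):=\sup\{\min(J(A),\tau)\mid(z,A)\in E_p(w)\}.$$

By (D2), there is a choice $(\zeta(w),A(w))\in E_p(w)$, definable jointly in $(p,\tau,w)$, with $J(A(w))\ge j_{p,\tau}(w)/2$. Set

$$f(w):=\Phi_p(w,\zeta(w)),\qquad \Gamma(w):=(w,\zeta(w),f(w)).$$

The values of $\Gamma$ lie in the fixed bounded set $Q\times B\times B_K$. By (D3), $\Gamma$ is $C^1$ on an open set $D'$ of full measure in $D_p$.

For $w\in D'$ and small $v$,

$$\|\Phi_p(w+v,\zeta(w))-\Phi_p(w,\zeta(w))\|\le\|f(w+v)-f(w)\|+K\|\zeta(w+v)-\zeta(w)\|.$$

Combining this with (3.2) gives, for every $v\in\mathbb R^q$,

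$$\|A(w)v\|\le K^2\|v\|+\|\nabla f(w)v\|+K\|\nabla\zeta(w)v\|.$$

Hence $I+A^TA\preceq4K^4\,\nabla\Gamma^T\nabla\Gamma$ on $D'$. By the Cauchy–Binet formula,

$$J(A(w))\le(2K^2)^q\sum_{\beta}|\det\nabla\Gamma_\beta(w)|, \tag{3.4}$$

where $\Gamma_\beta$ runs over the maps formed from $q$ components of $\Gamma$.

A point of $D'$ at which $\det\nabla\Gamma_\beta\ne0$ is isolated in its fiber under $\Gamma_\beta$. By (D4), the number of such points in a fiber is bounded independently of $p$, $\tau$, and the fiber. The range of $\Gamma_\beta$ lies in a fixed bounded set. The area formula [12, 3.2.3] therefore bounds $\int_{D'}|\det\nabla\Gamma_\beta|$ independently of $p$ and $\tau$. By (3.3) and (3.4),

$$\int_{\{\|h\|\le K\}}\min(J(\nabla h),\tau)\le\int_{D_p}j_{p,\tau}\le C.$$

Letting $\tau\to\infty$ completes the proof. □

**Lemma 3.3.** *For every $r$ there is a constant $C$ with the following property. If $0<\varepsilon\le1$, $\varepsilon\le\delta\le\varepsilon^{1/k}$, and $X\subset B_r$ is a Borel set of diameter at most $\delta$, then*

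$$\int_{B_r}L_a(\varepsilon,X)\,da\le C\delta .$$

*Proof.* Choose $x^0\in X$. Let $Q:=(\tfrac12,1)\times(-1,1)^n$, and for $w=(t,y)$ define

$$T(w):=(1-\varepsilon t,\ x^0+\delta y).$$

The map $T$ is $\delta$-Lipschitz, and $T(\overline Q)$ contains $\Lambda_\varepsilon\times X$.

Let $P$ be the Taylor polynomial of $g$ of degree $k-1$ at $(1,x^0)$. Its coefficients are bounded in terms of $r$. On the part of $[0,1]\times\mathbb R^n$ within distance $\sqrt{n+1}\,\delta$ of $(1,x^0)$, Taylor's theorem shows that $g-P$ is bounded by $C\delta^k$ and has Lipschitz constant at most $C\delta^{k-1}$. Because $\delta^k\le\varepsilon$, the function

$$S:=\varepsilon^{-1}(g-P)\circ T$$

maps $Q$ into a fixed ball $B$ and has a uniformly bounded Lipschitz constant.

Let $p$ consist of $\varepsilon$, $\delta$, $x^0$, and the coefficients of $P$. Allow $p$ to range over a bounded semialgebraic set, with $\varepsilon,\delta\in(0,1]$, that contains all the values that can occur. The maps

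$$\Phi_p(w,z):=\frac{\Psi\big(T(w),\,P(T(w))+\varepsilon z\big)}{\varepsilon t},\qquad (w,z)\in Q\times B,$$

form a definable family. They are uniformly Lipschitz in $z$, since the factors $\varepsilon$ cancel and $t>1/2$. Moreover $\Phi_p(w,S(w))=H(T(w))=:h(w)$, which is $C^1$ on $\overline Q$.

Apply Lemma 3.2 with $K\ge r$ sufficiently large. Since $\det(AA^T)\le\det(I+AA^T)=J(A)^2$, formula (2.3) gives

$$\int_{B_r}\mathcal H^1\big(\overline Q\cap h^{-1}(\{a\})\big)\,da\le C.$$

Mapping by $T$ multiplies lengths by at most $\delta$. □

A first consequence needs no information about the zeros of $F$.

**Theorem 3.4.** *Let $n\ge2$, and let Assumption 3.1 hold with order $k$. For every $r$ there is a constant $C$ such that*

$$\int_{B_r}\mathcal H^1\big(\rho_a^{-1}(\{0\})\cap([0,1-\varepsilon]\times B_r)\big)\,da\le C\varepsilon^{-(n-1)/k}\qquad\text{for }0<\varepsilon<1.$$

*Proof.* Divide $B_r$ into at most $C\delta^{-n}$ sets of diameter at most $\delta=2^{-j/k}$. Lemma 3.3 gives $\int_{B_r}L_a(2^{-j},B_r)\,da\le C2^{j(n-1)/k}$. Sum over the integers $j\ge0$ with $2^{-j}\ge\varepsilon$. □

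By (3.1), the residual on the curve at $\lambda=1-\varepsilon$ is $O(\varepsilon)$. Thus, for curves that stay in $B_r$, the theorem bounds the mean length that must be tracked to obtain a residual of that size.

### 3.3. The approach to a solution.

Call $\bar x\in Z$ *admissible with rate $\kappa$* in either of the following cases.

**(I)** $F$ has growth exponent $\theta$ and corank at most $d$ at $\bar x$, where $1\le d\le n$ and $\theta(d-1)<kd$. In this case

$$\kappa:=\min\Big\{\frac1\theta,\ \frac d\theta-\frac{d-1}{k}\Big\}>0. \tag{3.5}$$

**(II)** $F$ has a local error bound at $\bar x$, and $R$ is $C^{1,1}$ on a neighborhood of $(1,\bar x)$ in $[0,1]\times\mathbb R^n$. In this case $\kappa:=1$.

In case (II), $\bar x$ need not be isolated.

**Proposition 3.5.** *If $\bar x$ is admissible with rate $\kappa$, then there is an open ball $U$ about $\bar x$ such that, for every $r$,*

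$$\int_{B_r}L_a(\varepsilon,U)\,da\le C_r\,\varepsilon^\kappa\qquad\text{for }0<\varepsilon\le1. \tag{3.6}$$

*Proof.* Once $U$ is chosen, it suffices to treat those $r$ for which $U\subset B_r$. By (3.1), only the set

$$X_\varepsilon:=\{x\in U\mid\|F(x)\|\le(M+r)\varepsilon\}$$

contributes to (3.6).

*Case* (I). Choose $U$ so that (2.1) and the growth inequality hold on it. Let $\delta:=\min(\varepsilon^{1/\theta},\varepsilon^{1/k})$, so that $\delta\ge\varepsilon$. The set $X_\varepsilon$ lies within distance $C\varepsilon^{1/\theta}$ of $\bar x$. Hence $\pi(X_\varepsilon)$ is covered by $C(\varepsilon^{1/\theta}/\delta)^d$ cubes of side $\delta$ in the range of $\pi$.

By (2.1), the part of $X_\varepsilon$ over one such cube has diameter at most $C(\varepsilon+\delta)\le 2C\delta$. It can therefore be divided into a bounded number of sets of diameter at most $\delta$. Lemma 3.3 now bounds the integral in (3.6) by

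$$C\delta\,(\varepsilon^{1/\theta}/\delta)^d=C\varepsilon^\kappa .$$

*Case* (II). Let $d:=\dim\ker\nabla F(\bar x)$. The first step is to show that $\operatorname{rank}\nabla F(z)\le n-d$ for all $z\in Z$ near $\bar x$, a fact due to Behling and Iusem [3].

Let $v$ be a unit vector orthogonal to $\ker\nabla F(z)$, and let $z^t$ be a zero nearest to $z+tv$. Then $\|z^t-z\|\le2t$, and every cluster point of $(z^t-z)/t$ as $t\downarrow0$ lies in $\ker\nabla F(z)$. Thus $\liminf_{t\downarrow0}\operatorname{dist}(z+tv,Z)/t\ge1$, and the error bound gives $\|\nabla F(z)v\|\ge c$. Every nonzero singular value of $\nabla F(z)$ is therefore at least $c$. The claim follows from the continuity of singular values.

Now take $U$ small enough that (2.1) and the error bound hold on it, and that the preceding claim and the smoothness hypothesis apply on the concentric ball of twice its radius. Let $\sigma:=1-\lambda$ be small, and suppose that $x\in U$ and $\|H(\lambda,x)\|\le r$. By (3.1) and the error bound, a zero $z$ nearest to $x$ satisfies $\|x-z\|\le C\sigma$. Expanding $R$ about $(1,z)$ gives

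$$H(\lambda,x)=-\partial_\lambda R(1,z)+\nabla F(z)\frac{x-z}{\sigma}+O(\sigma).$$

Consequently

$$\sigma\nabla H=\big[\,\partial_\lambda R+H,\ \ \nabla_xR\,\big]=\nabla F(z)\Big[\frac{x-z}\sigma,\ \ I\Big]+O(\sigma).$$

The first term on the right is bounded and has rank at most $n-d$. So $d$ of the $n$ singular values of $\nabla H$ are $O(1)$, and the others are $O(1/\sigma)$. For $\lambda\in\Lambda_\varepsilon$, the integrand on the right of (2.3), with $h=H$, is thus $O(\varepsilon^{d-n})$.

By (2.1), each fiber of $\pi$ meets $X_\varepsilon$ in a set of diameter $O(\varepsilon)$. Hence $\Lambda_\varepsilon\times X_\varepsilon$ has volume $O(\varepsilon^{1+n-d})$, and (3.6) follows for $\varepsilon$ below some $\varepsilon_0>0$. For $\varepsilon\ge\varepsilon_0$, it follows from (2.3) because $\nabla H$ is bounded on $[0,1-\varepsilon_0/2]\times U$. □

Summing this estimate over dyadic values of $\varepsilon$ yields the main theorem. The exceptional set of starting points does not depend on which zero is reached.

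**Theorem 3.6.** *Let Assumption 3.1 hold with order $k$. Almost every $a\in\mathbb R^n$ is regular and has the following property. If $\gamma_a$ reaches a zero $\bar x$ that is admissible with rate $\kappa$, then $\gamma_a$ has finite arc length and converges to $(1,\bar x)$. Moreover, for every $\kappa'<\kappa$, the part of $\gamma_a$ on which $\lambda\ge1-\varepsilon$ has length $O(\varepsilon^{\kappa'})$ as $\varepsilon\downarrow0$.*

*Proof.* Fix a rational number $\nu>0$. By the Lindelöf property, the zeros that are admissible with a rate greater than $\nu$ are covered by countably many balls $U$, each satisfying (3.6) with an exponent greater than $\nu$. For each such ball, the series

$$\sum_{j\ge0}2^{j\nu}L_a(2^{-j},U) \tag{3.7}$$

is integrable over every $B_r$, and so is finite for almost every $a$. Discard the exceptional sets for all $\nu$ and all these balls, together with the points that are not regular.

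Let $a$ be one of the remaining points, and suppose that $\gamma_a$ reaches $\bar x$, admissible with rate $\kappa$. Choose a positive rational $\nu\in(\kappa',\kappa)$ and a corresponding ball $U\ni\bar x$. By (3.7), the set $\gamma_a\cap([0,1)\times U)$ has finite length.

Take $s_i\to\ell$ with $x(s_i)\to\bar x$, and take $b>0$ such that the ball of radius $2b$ about $\bar x$ lies in $U$. If $\ell=\infty$, then $x(s)\in U$ for $s\in[s_i,s_i+b]$ and all large $i$. Infinitely many of these intervals are pairwise disjoint, which contradicts the finiteness just established. Hence $\ell<\infty$. The curve therefore converges, and its limit must be $(1,\bar x)$.

For small $\varepsilon$, the part of $\gamma_a$ with $\lambda\ge1-\varepsilon$ now lies in $[0,1)\times U$. By (3.7), its length is $O(\varepsilon^\nu)$. □

Theorem 3.6 can be combined with any criterion for boundedness of $\gamma_a$. The criterion of [6, Theorem 3.2], with the smoothing error measured in the Euclidean norm, gives the following strengthening of the main convergence theorem of that paper.

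**Corollary 3.7.** *Let Assumption 3.1 hold. Suppose that there are $\tilde x\in\mathbb R^n$ and $0\le M_0<r$ such that*

$$(x-\tilde x)^TF(x)\ge0\quad\text{and}\quad\lambda\|F^{\mu(\lambda)}(x)-F(x)\|\le M_0(1-\lambda)$$

*whenever $\|x-\tilde x\|=r$ and $0\le\lambda<1$. For almost every $a$ with $\|a-\tilde x\|<r-M_0$, the matrix $\nabla\rho_a$ has full rank along $\gamma_a$, and $\gamma_a$ reaches a zero $\bar x$ with $\|\bar x-\tilde x\|\le r$. The arc length is finite if $\bar x$ is admissible. In particular, it is finite if $F$ is strongly regular at $\bar x$, is semismooth and BD-regular at $\bar x$, or has a growth exponent $\theta\le k$ at $\bar x$.*

*Proof.* On the sphere $\|x-\tilde x\|=r$,

$$(x-\tilde x)^T\rho_a(\lambda,x)\ge(1-\lambda)\,r\,(r-M_0-\|a-\tilde x\|)>0.$$

Thus $\gamma_a$ stays inside the sphere, and Proposition 2.3 and Theorem 3.6 apply. Each of the three special cases satisfies (I) with $d=n$. □

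## 4. Mixed complementarity problems.

Let $G:\mathbb R^n\to\mathbb R^n$, and let $-\infty\le l_i<u_i\le\infty$ for each $i$. The MCP asks for a point $x$ with $\operatorname{mid}(x-l,x-u,G(x))=0$, where mid is the componentwise median. The solver in [6] uses the smoothed Fischer–Burmeister function

$$\phi_\mu(s,t):=s+t-\sqrt{s^2+t^2+\mu^2},\qquad\phi_\mu(\infty,t):=t,$$

and sets

$$F_i^\mu(x):=\phi_\mu\big(x_i-l_i,\,-\phi_\mu(u_i-x_i,-G_i(x))\big),\qquad\mu(\lambda):=\alpha(1-\lambda). \tag{4.1}$$

Here $\alpha>0$ is fixed and $F:=F^0$. The component $F_i(x)$ has the sign of $\operatorname{mid}(x_i-l_i,x_i-u_i,G_i(x))$, so $Z$ is the solution set of the MCP. Since $|\phi_\mu-\phi_0|\le\mu$ and $\phi_0$ is $2$-Lipschitz in each argument,

$$\|F^\mu(x)-F(x)\|_\infty\le3\mu. \tag{4.2}$$

At a solution $\bar x$, define the interior and degenerate index sets

$$\mathcal I:=\{i\mid l_i<\bar x_i<u_i\},\qquad\mathcal D:=\{i\notin\mathcal I\mid G_i(\bar x)=0\}.$$

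The solution is *strictly complementary* if $\mathcal D=\emptyset$. Let $\nabla G(\bar x)_{\mathcal I\mathcal I}$ be the principal submatrix indexed by $\mathcal I$, and put

$$d(\bar x):=\max\big\{1,\ |\mathcal D|+\dim\ker\nabla G(\bar x)_{\mathcal I\mathcal I}\big\}.$$

**Theorem 4.1.** *Let $G$ be $C^k$ with $k\ge2$, and define $\rho_a$ by (2.2) and (4.1). For almost every $a\in\mathbb R^n$, the curve $\gamma_a$ has finite arc length if it reaches a solution $\bar x$ at which either*

(a) *$F$ has a growth exponent $\theta$ with $\theta\,(d(\bar x)-1)<k\,d(\bar x)$, or*

(b) *$F$ has a local error bound and $\bar x$ is strictly complementary.*

*If all the bounds $l_i,u_i$ are finite, then $\gamma_a$ is bounded for every $a$, and so reaches a solution for almost every $a$.*

*Proof.* Assumption 3.1(a) follows from (4.2). For Assumption 3.1(b), take $g(\lambda,x):=G(x)$, and obtain $\Psi$ by writing $z$ for $G(x)$ in the formula for $R$. This $\Psi$ is semialgebraic and locally Lipschitz, so the order is $k$.

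If $i\notin\mathcal D$, then no square root in (4.1) vanishes at $x=\bar x$, $\mu=0$. Hence $R_i$ is $C^2$ near $(1,\bar x)$. Under (b), therefore, $\bar x$ is admissible by (II).

For $s>0$, one has $\nabla\phi_0(s,0)=(0,1)$ and $\nabla\phi_0(0,s)=(1,0)$. The chain rule shows that $\nabla F_i(\bar x)=\nabla G_i(\bar x)$ for $i\in\mathcal I$, and that $\nabla F_i(\bar x)$ is the $i$th coordinate vector for $i\notin\mathcal I\cup\mathcal D$. Every $V\in\partial F(\bar x)$ has these rows. Consider the subspace

$$W:=\{v\mid v_{\mathcal D}=0,\ v_{\mathcal I}\perp\ker\nabla G(\bar x)_{\mathcal I\mathcal I}\}.$$

If $v\in W$ and $Vv=0$, then $v_i=0$ for all $i\notin\mathcal I$. It follows that $\nabla G(\bar x)_{\mathcal I\mathcal I}v_{\mathcal I}=0$, and so $v=0$. The corank is thus at most $d(\bar x)$. Under (a), therefore, $\bar x$ is admissible by (I). Theorem 3.6 proves the first claim.

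Finally, suppose that the bounds are finite and $\rho_a(\lambda,x)=0$. If $x_i>u_i$, then $F_i(x)>0$, and (4.2) gives

$$(1-\lambda)(x_i-a_i)=-\lambda F_i^{\mu(\lambda)}(x)\le3\alpha(1-\lambda).$$

Hence $x_i\le\max(u_i,a_i+3\alpha)$. In the same way, $x_i\ge\min(l_i,a_i-3\alpha)$. □

**Corollary 4.2.** *Let $G$ be $C^2$, let all the bounds be finite, and use the homotopy given by (2.2) and (4.1). For almost every $a$, the curve $\gamma_a$ reaches a solution $\bar x$, and its arc length is finite in each of the following cases:*

1. *$F$ has a local error bound at $\bar x$, and $\bar x$ is isolated or strictly complementary;*
2. *$F$ has a growth exponent $\theta\le2$ at $\bar x$;*
3. *$F$ has some growth exponent at $\bar x$, and either $d(\bar x)=1$ or $G$ is $C^\infty$.*

*Proof.* Apply Theorem 4.1 with $k=2$. If $G$ is $C^\infty$, apply it for every $k\ge2$ and take the union of the exceptional sets. □

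The homotopy map is the one used in [6]. The curve therefore remains strictly feasible whenever $a$ and $\alpha$ satisfy the conditions of [6, Theorem 4.1].

## 5. Sharpness.

### 5.1. Isolated solutions.

The first construction shows that the exponents in Section 3 cannot be improved.

**Theorem 5.1.** *Let $k\ge1$, $2\le d\le n$, and $\theta>k$, and put $\kappa:=d/\theta-(d-1)/k$. In each part below there is a Lipschitz function $F$, with $F(x)-x$ bounded, whose only zero is the origin, where it has growth exponent $\theta$ and corank $d$. There is also a smoother with $\|F^\mu-F\|\le C\mu$ for which Assumption 3.1 holds with order $k$ and $\mu(\lambda)=1-\lambda$.*

(a) *$F$ can be chosen in $C^{k-1,1}$ so that, for almost every $a$,*

$$\limsup_{j\to\infty}\,2^{j\kappa}\,\mathcal H^1\big(\gamma_a\cap(\Lambda_{2^{-j}}\times\mathbb R^n)\big)>0.$$

(b) *If $\theta(d-1)=kd$, then $F$ can be chosen in $C^k$ so that $\gamma_a$ has infinite arc length for almost every $a$.*

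The construction repeats one building block on a sequence of shrinking shells in $\mathbb R^d$. Let $e^1$ be the first coordinate vector and let $b:=1/(30\sqrt d)$. Choose a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals one where $\|y-e^1\|\le1/5$ and is supported where $\|y-e^1\|<1/4$. For $N>0$, define

$$\Theta_N(y):=y-b\chi(y)\,\big(0,\ \sin Ny_1,\ \dots,\ \sin Ny_{d-1}\big).$$

Then $\|y\|/2\le\|\Theta_N(y)\|\le2\|y\|$. Define also the open cone

$$\mathcal C:=\{v\in\mathbb R^d\mid |v_i|<bv_1/4\text{ for }2\le i\le d\}.$$

**Lemma 5.2.** *Suppose that a continuous path in the shell $0.9\le\|y\|\le1.1$ joins the outer sphere to the inner sphere, and that $\Theta_N(y)\in\mathcal C$ along it. If $N$ is sufficiently large, then the path has length at least $cN^{d-1}$, where $c$ depends only on $d$.*

*Proof.* Along the path, $0<y_1\le1.1$, and $|(\Theta_N(y))_i|\le b/2$ for $i\ge2$. Hence $|y_i|\le3b/2$ for $i\ge2$, and $\|(y_2,\dots,y_d)\|\le0.05$. It follows that $y_1\ge0.85$ and $\chi(y)=1$. Therefore

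$$|y_{i+1}-b\sin Ny_i|\le b/2\qquad\text{for }1\le i<d. \tag{5.1}$$

Call a subpath an *$i$-crossing* if the values of $y_i$ at its endpoints differ by at least $b$. The whole path is a $1$-crossing, because it starts with $y_1\ge1.05$ and ends with $y_1\le0.9$.

Let $i<d$. On an $i$-crossing, $y_i$ passes in order through at least $\lfloor Nb/\pi\rfloor$ values at which $\sin Ny_i$ is alternately $1$ and $-1$. By (5.1), $y_{i+1}$ is alternately at least $b/2$ and at most $-b/2$ at the first passage times. Each $i$-crossing thus contains $\lfloor Nb/\pi\rfloor-1$ nonoverlapping $(i+1)$-crossings. By induction, the path has length at least $b(\lfloor Nb/\pi\rfloor-1)^{d-1}$. □

*Proof of Theorem 5.1.* **The function.** Choose finitely many orthogonal matrices $O_j$ such that the cones $O_j\mathcal C$ cover $\mathbb R^d\setminus\{0\}$, and extend the list periodically to all $j\ge1$. Let $\tau_j:=1$ in part (a), and $\tau_j:=j^{-1/(d-1)}$ in part (b). Put

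$$r_j:=2^{-j},\qquad N_j:=\tau_j\,r_j^{\,1-\theta/k}.$$

Since $\theta>k$, $N_j\to\infty$. The shells $3r_j/4\le\|\xi\|\le5r_j/4$ in $\mathbb R^d$ are disjoint. On the $j$th shell define

$$\Theta(\xi):=r_jO_j\Theta_{N_j}(O_j^T\xi/r_j),$$

and define $\Theta(\xi):=\xi$ elsewhere. Let $f$ be positive and $C^\infty$ on $(0,\infty)$, with $f(t)=t^{\theta-1}$ for $t\le1$ and $f(t)=1$ for $t\ge2$. Write $x=(\xi,\eta)\in\mathbb R^d\times\mathbb R^{n-d}$, and set

$$E(\xi):=f(\|\xi\|)\Theta(\xi),\qquad E(0):=0,\qquad F(x):=(E(\xi),\eta).$$

The function $E$ is $C^\infty$ and nonzero away from the origin, and it equals $\xi$ for $\|\xi\|\ge2$. Near the origin, $\|E(\xi)\|$ is comparable to $\|\xi\|^\theta$.

For large $j$, the derivatives of order $i$ on the $j$th shell satisfy

$$\|\nabla^iE\|\le C_i\,r_j^{\theta-i}N_j^i=C_i\,\tau_j^i\,r_j^{\theta(1-i/k)}. \tag{5.2}$$

Between the shells they are $O(\|\xi\|^{\theta-i})$. The derivatives of order less than $k$ therefore tend to zero at the origin. Those of order $k$ are bounded, and in part (b) they also tend to zero. Hence $F$ is Lipschitz and $C^{k-1,1}$, and it is $C^k$ in part (b).

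Every element of $\partial F(0)$ is injective on $\{\xi=0\}$, and one of them is $\nabla F(0)=\operatorname{diag}(0,I)$. The corank is thus $d$. The growth inequality with exponent $\theta$ follows from the corresponding one for $E$.

**The smoother.** Fix an integer $q\ge\theta+1$. Put $\omega(\xi,0):=1$ and

$$\omega(\xi,\mu):=\Big(\frac{\|\xi\|^2}{\|\xi\|^2+\mu^2}\Big)^q\quad(\mu>0),\qquad F^\mu(x):=\big(\omega(\xi,\mu)E(\xi),\ \eta\big).$$

By the estimates above, the derivatives of $E$ of order at most two are $O(\|\xi\|^{-\theta})$ near the origin. So $\|\xi\|^{2q}E(\xi)$ is $C^2$, and $F^\mu$ is $C^2$ where $\mu>0$. Also,

$$\|F^\mu(x)-F(x)\|\le\frac{q\mu^2}{\|\xi\|^2+\mu^2}\,C\|\xi\|\le C'\mu .$$

Since $\omega$ is bounded and semialgebraic, Assumption 3.1 holds with order $k$ and $g=E$.

**The zero curve.** Let $a=(a',a'')\in\mathbb R^d\times\mathbb R^{n-d}$ be regular, with $a'\ne0$. Since $F^{\mu(\lambda)}(x)-x$ is bounded, $\gamma_a$ is bounded. By Proposition 2.3, it converges to $(1,0)$. Along it,

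$$\lambda\,\omega(\xi,1-\lambda)\,E(\xi)=(1-\lambda)(a'-\xi). \tag{5.3}$$

Thus $\xi\ne0$ on a final part of the curve, and the direction of $\Theta(\xi)$ tends to that of $a'$.

There is an infinite arithmetic progression of indices $j$ on which $O_j$ is constant and $a'\in O_j\mathcal C$. For every large $j$ in this progression, $\gamma_a$ has a subarc on which $y=O_j^T\xi/r_j$ satisfies the hypotheses of Lemma 5.2 with $N=N_j$. These subarcs are disjoint, and the $j$th has length at least

$$c\,r_jN_j^{d-1}=c\,\tau_j^{d-1}\,r_j^{\theta\kappa}. \tag{5.4}$$

In part (b), $\kappa=0$ and (5.4) equals $c/j$. The sum over the progression diverges, which proves (b).

For part (a), equation (5.3) gives $1-\lambda\le C\|\xi\|^\theta=o(\|\xi\|)$, so $\omega\to1$ along the curve. Using (5.3) again, $1-\lambda$ is comparable to $\|\xi\|^\theta$. The $j$th subarc therefore lies over a bounded number of intervals $\Lambda_{2^{-i}}$, each with $2^{-i}$ comparable to $r_j^\theta$. By (5.4), its length over one of them is at least $c\,2^{-i\kappa}$. This proves (a). □

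When $\kappa>0$, part (a) shows that the rate (3.5) cannot be increased for $d\ge2$ and $\theta>k$.

Part (a) also shows that Theorem 3.4 fails with any exponent $\beta<(n-1)/k$ in place of $(n-1)/k$. Indeed, take $d=n$ and $\theta$ so large that $-\kappa>\beta$. The improved bound would make $\sum_j2^{j\kappa}L_a(2^{-j},B_r)$ finite for almost every $a\in B_r$, for every $r$. This contradicts (a).

The threshold is equally sharp for complementarity problems.

**Corollary 5.3.** *Let $k\ge2$ and $2\le d\le n$. There is an MCP with $C^k$ data and finite bounds whose unique solution $\bar x$ has $d(\bar x)=d$ and growth exponent $kd/(d-1)$, and for which the homotopy given by (2.2) and (4.1) has a zero curve of infinite arc length for almost every $a$.*

*Proof.* Let $G$ be the function constructed for Theorem 5.1(b), and take the box $[-3,3]^n$. If $x_i=\pm3$, then $G_i(x)=x_i$, so no boundary point is a solution. The origin is therefore the only solution, and $d(0)=d$.

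For $(x,\mu)$ near zero, (4.1) gives $F_i^\mu(x)=G_i(x)+O(G_i(x)^2+\mu^2)$. Hence $F$ has the same growth exponent as $G$. For regular $a$, the curve is bounded by Theorem 4.1 and so converges to $(1,0)$. The same expansion shows that $G(x)/(1-\lambda)\to a$ along it. If $a'\ne0$, the direction of $\Theta(\xi)$ again tends to that of $a'$, and the argument leading to (5.4) applies. □

### 5.2. Nonisolated solutions.

The last example shows that strict complementarity cannot be omitted from Theorem 4.1(b), however smooth the data are.

**Proposition 5.4.** *There is an MCP in $\mathbb R^4$, with $C^\infty$ data and $\|F(x)\|\ge\operatorname{dist}(x,Z)$ for all $x$, that has the following property. For almost every $a$ in a nonempty open set, the zero curve given by (2.2) and (4.1) is bounded but does not converge.*

*Proof.* Write $x=(y,w)$, where $y\in\mathbb R^2$ has lower bound zero and no upper bound, and $w\in\mathbb R^2$ is free. Let $\Delta:=\|w\|^2-1$. For $\Delta>0$, put

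$$g_2(w):=e^{-1/\Delta},\qquad g_1(w):=\big(2+\sin(1/\Delta)\big)g_2(w),$$

and put $g_1=g_2=0$ for $\Delta\le0$. The function $G(y,w):=(g_1(w),g_2(w),y_1,y_2)$ is $C^\infty$. The solution set is $Z=\{0\}\times\mathbb R^2$, and $\|F(x)\|\ge\|y\|=\operatorname{dist}(x,Z)$.

Let $a=(p,p+v)$ be regular, with $p>0$ and $\|v\|<1$. For $\lambda>0$, put $t:=(1-\lambda)/\lambda$, so that $\mu=\alpha\lambda t$. The equations of the curve are

$$\phi_\mu(y_i,g_i(w))=t(p_i-y_i),\qquad y_i=t(p_i+v_i-w_i),\qquad i=1,2. \tag{5.5}$$

If $y_i\le0$, the two sides of the first equation have opposite signs. Hence $y_i>0$. The left side is then at least $-\mu$, which gives $y_i\le p_i+\alpha$.

Where $\|w\|\ge2$, the $g_i$ are bounded away from zero, so

$$\phi_0(y_i,g_i)\ge\frac{y_ig_i}{y_i+g_i}\ge cy_i .$$

There the first equation gives $cy_i\le t(p_i+\alpha)$, and the second then bounds $w$. Thus $\gamma_a$ is bounded. By Proposition 2.3, $t\to0$ and $y\to0$ along it.

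Suppose that $w\to\bar w$. Then $y_i/t\to Y_i:=p_i+v_i-\bar w_i$. By homogeneity and (5.5),

$$\phi_{\alpha\lambda}(y_i/t,\ g_i/t)\to p_i.$$

The function $\phi_\nu(Y,z)$ extends continuously, jointly in its three variables, to $z=\infty$, where its value is $Y$. For $\nu>0$ it is strictly increasing in $z\in[0,\infty]$ and negative at $z=0$. Hence $g_i/t$ converges to the unique $z_i\in(0,\infty]$ with $\phi_\alpha(Y_i,z_i)=p_i$. In particular, $\|w\|>1$ on a final part of the curve.

Since $g_2\le g_1\le3g_2$, the limits $z_1$ and $z_2$ are both infinite or both finite. If both are infinite, then $Y=p$ and $\bar w=v$, which contradicts $\|\bar w\|\ge1$. If both are finite, then $g_2\to0$, so $\Delta\to0$ through positive values, and $g_1/g_2=2+\sin(1/\Delta)$ converges. This is impossible, because $\Delta$ varies continuously along the curve. □

## 6. Conclusions.

Under Assumption 3.1, the random starting point that makes the zero curve smooth also controls its length. At an isolated solution, strong regularity can be replaced by the condition $\theta(d-1)<kd$, and for $d\ge2$ this inequality cannot be relaxed. For complementarity problems, $k$ is the smoothness of the original data, so the nonsmooth reformulation does not lower the order. Nonisolated solutions are covered under a local error bound and strict complementarity, and the error bound alone is insufficient.

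These results concern the exact zero curve, and their constants depend on the problem and its dimension. A bound on the number of predictor-corrector steps would also require estimates of curvature and conditioning, which are not proved here.
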